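# Polynomial Sample Complexity for Infinite-Horizon Instantaneously Constrained Reinforcement Learning in Finite MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Instantaneously Constrained Reinforcement Learning (ICRL) requires an expected cost to be nonpositive at each of infinitely many time steps. We show that polynomially many simulator samples suffice to meet all of these constraints up to a tolerance ε. Consider a Markov Decision Process with n states, finitely many actions, and nonzero transition probabilities of at least p. Our algorithm returns a finite-memory policy that, with high probability, is ε-optimal and violates no constraint by more than ε at any time. The number of samples per state-action pair is 1/p times a polynomial in n, 1/ε and logarithmic terms, and the factor 1/p is necessary. Beyond feasibility, we need no mixing condition, no Slater condition and no initial safe policy. The main difficulty is that a policy can be safe in an arbitrarily accurate model and fail almost surely in the true system. We overcome it with an augmented Lagrangian method that replaces any finite-horizon policy by one with nearly the same marginals that tolerates relative model errors. This step takes polynomial time in the horizon. The full infinite-horizon algorithm takes time exponential in n.**

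## I. Introduction

A controller trained from finitely many samples is often deployed for much longer than it was trained. For a discounted reward this causes little harm, because the distant future carries little weight. An instantaneous safety constraint has no such discount: a limit on the probability of being in an unsafe state matters as much after a billion steps as after ten.

Li, Fridovich-Keil, Sojoudi and Tomlin [1] formulated this requirement as the ICRL problem. They proved strong duality and analyzed an augmented Lagrangian surrogate, under the hypothesis that the cumulative constraint implies all instantaneous ones. This hypothesis reduces ICRL to a Constrained Markov Decision Process (CMDP) [2, 3]. It can be enforced by clipping the cost, but clipping turns a bound on risk into a requirement of zero risk. Their analysis uses exact expectations, so it does not address whether infinitely many constraints can be learned from finitely many samples.

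Existing sample complexity results do not answer this question. Near-optimal bounds are known for discounted CMDPs [4] and average-reward CMDPs [5], but these control only a weighted average of the cost over time. The bounds in [5] also scale with a bias span and a transient time, which can be exponential in the number of states even if all transition probabilities lie in {0, 1/2, 1}. Work on step-wise constraints [6–8] treats episodic problems, with bounds that grow with the horizon. When the model is known, constraints on the state distribution at all times have been studied in verification, where exact feasibility is at least as hard as the Positivity problem [9].

The closest tools come from the theory of relative perturbations. Stationary distributions [10], discounted and parity values [11, 12], and cumulative rewards of stationary policies [13] are all stable under small relative changes of the transition probabilities, without mixing assumptions. These bounds do not control a time-varying policy at an individual time. Section II shows that ICRL needs time-varying policies, and that such policies can be arbitrarily sensitive.

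In this paper, we prove that ICRL on a finite MDP is learnable from polynomially many simulator samples, given a lower bound on the nonzero transition probabilities (Theorem 2). To our knowledge, this is the first finite-sample guarantee for expectation constraints at all times of an infinite horizon that does not assume mixing. Its main ingredient is a robust tracking theorem (Theorem 1). Given any policy and any horizon $H$, we compute a single policy that approximately reproduces all its marginals under every time-varying model error of relative size $1/\mathrm{poly}(n,\log H)$. A renewal construction then extends safety from a long finite horizon to all times.

Section II states the problem. Section III develops the augmented Lagrangian method, Section IV gives the learning guarantee, and Section V gives lower bounds. Proofs are in the Appendix.

## II. From Estimated to True Dynamics

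We consider a finite state space $\mathcal Z$ with at most $n$ states, where $n\ge2$. Each state has a nonempty set of actions contained in a finite set $\mathcal A$. The transition kernel is $P(z'|z,a)$ and the initial distribution is $p_0$. Policies may be randomized and may depend on time and history. We write $(Pv)(z,a)=\sum_{z'}P(z'|z,a)v(z')$, and $\mathrm{TV}$ denotes total variation distance. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

**Problem 1** (ICRL [1])**.** *Given a reward $r(z,a)\in[0,1]$, a cost $g(z,a)\in[-1,1]$ and $\gamma\in[0,1)$, solve*

$$J^*:=\sup_\pi\ J(\pi)\quad\text{s.t.}\quad \mathbb E[g(z_t,a_t)\mid\pi]\le0\quad\forall t\in\{0,1,\dots\},\tag{1}$$

*where $J(\pi):=(1-\gamma)\,\mathbb E\big[\sum_{t\ge0}\gamma^tr(z_t,a_t)\mid\pi\big]$.*

The cost may have any finite number of components, in which case inequalities are read componentwise. The learner knows $r,g,\gamma$ and $p_0$. It accesses $P$ through a simulator that returns independent samples from $P(\cdot|z,a)$. We use the following assumption, which is common in statistical model checking [14].

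**Assumption 1.** *Every nonzero entry of $P$ is at least a known $p\in(0,1/2]$.*

Under Assumption 1, sampling estimates every entry of $P$ to small relative error. We call a sequence of kernels $Q=(Q_t)_{t\ge0}$ an *$\eta$-perturbation* of $P$ if

$$|Q_t(z'|z,a)-P(z'|z,a)|\le\eta\,P(z'|z,a)\qquad\forall t,z,a,z'.$$

Let $x_t^{\pi,Q}$ and $d_t^{\pi,Q}$ be the laws of $(z_t,a_t)$ and of $z_t$ under $\pi$ and $Q$.

The first example shows that feasibility in the estimated model guarantees nothing, however many samples are used. It adapts a device of Cover [15]; see also [16].

**Example 1.** *There are three states, called idle, active and failed, and the last is absorbing. The action "toss" keeps the active state with probability $q$ and otherwise moves it to idle. It leaves the idle state unchanged. The action "reset" moves idle to active and active to failed. The process starts active, and the constraint is $\mathbb P(z_t=\text{failed})\le b$, where $0<b<1$.*

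*A trial consisting of $k$ tosses and one reset fails with probability $q^k$. Given an estimate $\hat q\in(0,1)$, run $m_k=\lfloor b\,\hat q^{-k}/(2k^2)\rfloor$ such trials for each $k=1,2,\dots$ in turn. This policy is feasible in the estimated model, since $\sum_km_k\hat q^k\le b$. If $q>\hat q$, then $\sum_km_kq^k=\infty$, and the policy fails almost surely.* ■

One cannot avoid such policies by restricting attention to stationary ones.

**Example 2.** *The action "work" earns reward 1 and causes permanent failure with probability $p$. The action "rest" earns nothing and is harmless. The constraint is again $\mathbb P(z_t=\text{failed})\le b$. Working for the first $\lfloor b/p\rfloor$ steps is feasible, and its value is close to 1 if $b/p\gg1/(1-\gamma)$. A stationary policy that works with positive probability fails almost surely. Hence a mixture of stationary policies with violation at most $\varepsilon$ has value at most $b+\varepsilon$.* ■

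We must therefore select, among time-varying policies, one that does not amplify model errors.

## III. Augmented Lagrangian Method for Robust Tracking

In this section $P$ is known, the horizon $H\ge2$ is finite, and Assumption 1 is not needed.

Call nonnegative functions $V_0,\dots,V_H$ on $\mathcal Z$ *excessive* if $V_H=0$ and $V_t(z)\ge(PV_{t+1})(z,a)$ for all $t<H$ and all $(z,a)$. The optimal value function of any nonnegative time-varying reward is excessive. Write $\|V\|=\max_{t,z}V_t(z)$.

**Proposition 1.** *There is an absolute constant $C$ such that, with $\kappa:=Cn^{12}\log H$, every excessive $V$ satisfies*

$$\mathbb E\sum_{t=t_0}^{H-1}\big|V_{t+1}(z_{t+1})-V_t(z_t)\big|\le\kappa\|V\|$$

*under every policy, from every state and every starting time $0\le t_0<H$.*

The usual variance argument gives only a factor of order $\sqrt H$ here. The improvement uses the fact that $P$ is time-invariant, so every time shift of $V$ is also a supermartingale along the trajectory.

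A *greedy* policy is a deterministic Markov policy that attains the maximum in the Bellman equation at every time and state.

**Proposition 2.** *Let $V$ be the optimal value function under $P$ of a nonnegative time-varying reward, and let $\kappa\eta\le1/2$. Under any $\eta$-perturbation, every policy earns at most $\langle p_0,V_0\rangle+2\kappa\eta\|V\|$. Every policy that is greedy under $P$ earns at least $\langle p_0,V_0\rangle-2\kappa\eta\|V\|$.*

Proposition 2 protects the value of a Lagrangian. It does not protect the individual constraints, whose errors may cancel in the weighted sum. To prevent this cancellation we add a quadratic term.

Let $\lambda$ and $\mu$ be probability vectors on $\{0,\dots,H-1\}$, and let $0\le f_t(z,a)\le\lambda_t$ be multipliers. For sequences of state distributions, put $\langle y,d\rangle_\mu=\sum_t\mu_t\langle y_t,d_t\rangle$. Given such a sequence $y$, our surrogate reward is

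$$\tilde r_t(z,a):=f_t(z,a)+2\rho\,\mu_t\,y_t(z).\tag{2}$$

Let $\mathcal V(y)$ be its optimal value under $P$, and define $\psi(y):=\mathcal V(y)-\rho\|y\|_\mu^2$.

**Remark 1.** *Maximizing $\psi$ is equivalent to maximizing $\sum_t\langle f_t,x_t\rangle+\rho\|d\|_\mu^2$ over policies. The quadratic term has the opposite sign to a classical penalty. It favors marginals that are exposed by a linear reward, so that a small change in value forces a small change in the marginals. This is the farthest-point argument of convex geometry [17].*

A weighted norm controls a typical time for one fixed perturbation, whereas each constraint has its own worst perturbation. We handle this by splitting time dyadically. Let $k=\lceil\log_2H\rceil$ and $c_i(t)=2^i\lfloor t/2^i\rfloor$ for $0\le i\le k$. The intervals $I_i(t)=[c_{i+1}(t),c_i(t))$, $0\le i<k$, partition $[0,t)$. We take $\mu$ to be the law of $c_i(t)$, where $t\sim\lambda$ and $i$ is independent and uniform on $\{0,\dots,k\}$.

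Fix a deterministic Markov policy $\pi$ and an interval $I=[b,b')$. Start from $d_b^{\pi,P}$ and apply an $\eta$-perturbation during $I$. Let $\mathrm{err}(I)$ be the largest possible $\ell^\infty$ distance between the resulting state law and $d_{b'}^{\pi,P}$, with $\mathrm{err}(\emptyset)=0$. This quantity and a maximizing perturbation are found by $2n$ dynamic programs, one for each coordinate and sign. Define

$$s_t(\pi):=\min\Big\{1,\ \frac n2\sum_{i<k}\mathrm{err}(I_i(t))\Big\}.$$

Let $Q^i$ use the maximizing perturbation on every interval $[b,b+2^i)$ with $2^i\mid b$ and $b+2^i<H$, and use $P$ elsewhere. Finally, for a small absolute constant $c>0$, set

$$\eta(n,H,\varepsilon):=\frac{c\,\varepsilon^3}{n^{15}\log^4H}.\tag{3}$$

**Algorithm 1: Robust tracking**

*Input:* $P$, $p_0$, $\varepsilon$, and the marginals $(x_t^*)_{t<H}$ of some policy under $P$.

1. Set $\rho=\varepsilon/4$, $\eta=\eta(n,H,\varepsilon)$, $\zeta=4\kappa\eta$ and $K=\lceil72(\log H+n|\mathcal A|)/\varepsilon^2\rceil$. Initialize $u_t(z,a)=0$ and $v_t=0$.
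2. For $j=1,\dots,K$:
   - (a) Set $\lambda_t\propto e^{v_t}\prod_{z,a}(1+e^{u_t(z,a)})$ and $f_t(z,a)=\lambda_t/(1+e^{-u_t(z,a)})$. Form $\mu$, and let every $y_t$ be uniform.
   - (b) Compute a greedy policy $\pi$ for the unconstrained reward (2).
   - (c) If some $d'\in\{d^{\pi,P},d^{\pi,Q^0},\dots,d^{\pi,Q^{k-1}}\}$ has $\rho\|d'-y\|_\mu^2>4\zeta$, set $y\leftarrow d'$ and return to (b).
   - (d) Set $\pi_j=\pi$. Add $\frac\varepsilon9(x_t^*-x_t^{\pi,P})$ to $u_t$, and add $\frac\varepsilon9s_t(\pi)$ to $v_t$.
3. Return the policy $\hat\pi$ that draws one of $\pi_1,\dots,\pi_K$ uniformly at time 0 and follows it.

**Theorem 1** (Robust tracking)**.** *Let $\varepsilon\in(0,1/2]$. Algorithm 1 terminates after $\mathrm{poly}(n,|\mathcal A|,H,1/\varepsilon)$ arithmetic operations and evaluations of the exponential function. For every $\eta(n,H,\varepsilon)$-perturbation $Q$ of $P$,*

$$\mathrm{TV}\big(x_t^{\hat\pi,Q},\,x_t^*\big)\le\varepsilon\qquad\forall t<H.$$

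The policy $\hat\pi$ does not depend on $Q$. By Example 1, the policy that generated $x^*$ need not have this property.

## IV. Sample Complexity Analysis

Since (3) depends on $H$ only through $\log H$, we can afford an exponentially long horizon. Such a horizon contains a long window in which the process is unlikely to take any irreversible step. We then repeat this window forever.

Given an integer $H_0\ge1$, define

$$B=3n^2\,n!,\qquad M=B\big\lceil p^{-3n^2}/\varepsilon\big\rceil,\qquad H(H_0,p,\varepsilon)=H_0+M\big\lceil np^{-n}/\varepsilon\big\rceil.\tag{4}$$

**Proposition 3.** *Let $P$ be a known kernel satisfying Assumption 1, let $\varepsilon\in(0,1/2]$, and put $H=H(H_0,p,\varepsilon)$. Given the marginals $(x_t^*)_{t<H}$ of any policy under $P$, one can compute a finite-memory policy $\bar\pi$ with the following properties under every $\eta(n,H,\varepsilon)$-perturbation $Q$:*

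1. *For $t<H_0$, $\mathrm{TV}(x_t^{\bar\pi,Q},x_t^*)\le\varepsilon$.*
2. *For every $t\ge0$, $x_t^{\bar\pi,Q}$ is within total variation distance $5\varepsilon$ of the convex hull of $x_0^*,\dots,x_{H-1}^*$.*

**Algorithm 2: ICRL from a simulator**

1. Set $\varepsilon'=\varepsilon/12$, $H_0=\lceil\log(1/\varepsilon')/(1-\gamma)\rceil$, $H=H(H_0,p/2,\varepsilon')$ and $\eta=\eta(n,H,\varepsilon')$.
2. Draw $N=\lceil48\log(2n^2|\mathcal A|/\delta)/(p\eta^2)\rceil$ samples from each state-action pair, and form the empirical kernel $\hat P$. Abort if a nonzero entry of $\hat P$ is below $p/2$.
3. Over marginals $(x_t)_{t<H}$ attainable under $\hat P$, solve the linear program
$$\max\ (1-\gamma)\sum_{t<H_0}\gamma^t\langle r,x_t\rangle\quad\text{s.t.}\quad\langle g,x_t\rangle\le2\varepsilon'\quad\forall t<H.$$
   If it has no feasible point, report that Problem 1 is infeasible.
4. Apply Proposition 3 to the solution, with kernel $\hat P$ and parameters $p/2$ and $\varepsilon'$. Return $\bar\pi$.

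**Theorem 2** (Main result)**.** *Let Assumption 1 hold, let $\varepsilon,\delta\in(0,1/2]$, and put $\ell=n^2\log\frac1p+\log\frac1{\varepsilon(1-\gamma)}$. Algorithm 2 terminates and uses*

$$N=O\!\left(\frac{n^{30}\,\ell^8}{p\,\varepsilon^6}\,\log\frac{n|\mathcal A|}{\delta}\right)$$

*samples per state-action pair. With probability at least $1-\delta$, the following hold in the true MDP:*

1. *Any policy $\bar\pi$ that it returns satisfies $\mathbb E[g(z_t,a_t)\mid\bar\pi]\le\varepsilon$ for every $t\in\{0,1,\dots\}$.*
2. *If Problem 1 is feasible, it returns a finite-memory policy, and $J(\bar\pi)\ge J^*-\varepsilon$.*

*Both inequalities remain valid if $\bar\pi$ is deployed under any $(\eta/4)$-perturbation of $P$.*

The benchmark $J^*$ ranges over all feasible policies, including the stationary ones considered in [1]. The sample size does not depend on the number of components of $g$. We have not optimized the exponents.

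**Remark 2.** *A margin gives exact feasibility. Suppose some policy, which need not be known, has $\mathbb E[g(z_t,a_t)]\le-\xi$ at all times, with $\xi\ge\varepsilon$. Mixing it with weight $\varepsilon/\xi$ into any feasible policy gives a policy that is feasible for the cost $g+\varepsilon$. The proof of Theorem 2 uses only that the range of the cost has length at most 2. Running Algorithm 2 on $g+\varepsilon$ therefore yields, with probability at least $1-\delta$, zero violation at all times and value at least $J^*-\varepsilon-\varepsilon/\xi$.*

## V. Lower Bounds

Assumption 1 cannot be dropped, and the dependence on $p$ in Theorem 2 is optimal up to logarithms.

**Proposition 4.** *Let $\varepsilon<1/2$. Suppose a learner uses $N$ samples per pair and, on every feasible two-state, two-action instance satisfying Assumption 1, returns with probability at least $1-\delta$ a policy whose violation never exceeds $\varepsilon$. Then $N\ge\frac1{2p}\log\frac1{2\delta}$.*

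**Remark 3.** *Algorithm 2 works with a horizon that is exponential in $n$. Its two guarantees let it distinguish feasible instances from those in which every policy has violation above $\varepsilon$. For a known model and inverse-polynomial $\varepsilon$, this task is already coNP-hard, by the prime-cycle encoding of [18].*

*To see this, take a 3-CNF formula with $m$ clauses, and let variable $i$ be true at time $t$ when the $i$-th prime divides $t$. A deterministic cycle of polynomial length tracks each clause. Start at the origin of a uniformly chosen cycle, and let $g=\mathbf 1\{\text{clause satisfied}\}-1+1/m$. The expected cost reaches $1/m$ if the formula is satisfiable, and is always nonpositive otherwise.*

## VI. Conclusion

In a finite MDP whose nonzero transition probabilities are bounded below, polynomially many simulator samples suffice to learn a near-optimal policy that satisfies instantaneous constraints forever, up to any prescribed tolerance. The policy must be selected for robustness, and a quadratic augmentation of the Lagrangian makes this selection using only dynamic programming. The optimal exponents in $n$ and $\varepsilon$ remain open, as do extensions to continuous state spaces and to learning without a simulator.

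## Appendix

### A. Variation of excessive functions

A *run* is a process $(z_t,a_t)_{t\ge t_0}$ generated by $P$ under any policy, from any state and any time $t_0\in\mathbb Z$. Let $\mathcal H_t$ be its history through $(z_t,a_t)$. For bounded $F:\mathbb Z\times\mathcal Z\to\mathbb C$, put

$$X_t=F_t(z_t),\qquad\Delta_t^F=\big|F_t(z_t)-(PF_{t+1})(z_t,a_t)\big|=\big|\mathbb E[X_{t+1}-X_t\mid\mathcal H_t]\big|.$$

For bounded stopping times $\tau\le\tau'$, optional stopping gives

$$|X_\tau|\le\mathbb E\Big[|X_{\tau'}|+\sum_{\tau\le t<\tau'}\Delta^F_t\ \Big|\ \mathcal H_\tau\Big].\tag{5}$$

Taking suprema over runs, define

$$\mathsf D(F)=\sup|F|+\sup\mathbb E\sum_{t\ge t_0}\Delta^F_t,\qquad \mathsf T(F)=\sup\mathbb E\sum_{t\ge t_0}|X_t|,\qquad \mathsf W(F)=\sup\mathbb E\sum_{t=t_0}^{H-1}|X_{t+1}-X_t|.$$

In $\mathsf W$ we restrict to $0\le t_0<H$. All three quantities are countably subadditive. Since $P$ is time-invariant, $\mathsf D$ and $\mathsf T$ are invariant under the shift $(SF)_t=F_{t+1}$.

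Write $e(\theta)=e^{2\pi i\theta}$, and let $\|\theta\|$ be the distance from $\theta$ to $\mathbb Z$. Let $\mathcal F\subset\mathbb R/\mathbb Z$ be the set of fractions with denominator at most $n$, so $|\mathcal F|\le n^2$.

We first prove two lemmas. Lemma 1 says that oscillation at a frequency outside $\mathcal F$ cannot persist without drift. It is a martingale counterpart of the Dmitriev–Dynkin restriction on eigenvalues of stochastic matrices [19].

**Lemma 1.** *If $\beta:=\mathrm{dist}(\omega,\mathcal F)>0$, then $\mathsf T(F)\le2n^4R/\beta$, where $R=\mathsf D(F)+\mathsf T((S-e(\omega))F)$.*

*Proof.* Fix a run and an integer $h\ge1$. Let $w_t=X_t/|X_t|$, with $w_t=1$ if $X_t=0$, and put
$$A_t=|X_{t+h}|-\mathrm{Re}(X_{t+h}\bar w_t)\ge0.$$
Then $\mathbb EA_t\le\mathbb E|X_{t+h}|-\mathbb E|X_t|+\sum_{u=t}^{t+h-1}\mathbb E\Delta^F_u$. Summing over $t$ gives $\sum_t\mathbb EA_t\le h\mathsf D(F)$.

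On the event $z_{t+h}=z_t$ we have $X_{t+h}=e(h\omega)X_t+\xi_t$, where $\xi_t=((S^h-e(h\omega))F)_t(z_t)$. On this event,
$$A_t\ge(1-\cos2\pi h\omega)|X_{t+h}|-2|\xi_t|.$$
Factoring $S^h-e(h\omega)$ shows that $\mathbb E\sum_t|\xi_t|\le h\,\mathsf T((S-e(\omega))F)$. Since $1-\cos2\pi\theta\ge8\|\theta\|^2$, we obtain

$$\mathbb E\sum_t\mathbf 1\{z_{t+h}=z_t\}\,|X_{t+h}|\le\frac{hR}{4\|h\omega\|^2}.\tag{6}$$

Let $a/q$ be a point of $\mathcal F$ nearest to $\omega$. Set $j=q\lfloor1/(2nq\beta)\rfloor$ if $2nq\beta\le1$, and $j=1$ otherwise. In both cases,

$$\frac1{4n^2}\le j\beta\le\frac12,\qquad\|ij\omega\|\ge ij\beta\quad(1\le i\le n).$$

In the first case the last inequality holds because $ij\omega\equiv\pm ij\beta$ modulo 1 and $ij\beta\le1/2$. In the second case it follows from the definition of $\beta$.

Among the states at times $t,t+j,\dots,t+nj$, some state repeats. Let $\tau_t$ be the first of these times at which a repetition occurs. Each time $u$ equals $\tau_t$ for at most $n$ values of $t$, and in that case $z_u=z_{u-ij}$ for some $1\le i\le n$. Apply (5) to $t\le\tau_t$, sum over $t$, and use (6):

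$$\mathbb E\sum_t|X_t|\le nj\,\mathsf D(F)+n\sum_{i=1}^n\frac{R}{4ij\beta^2}\le\frac{nR}\beta+\frac{n^4R}\beta.\qquad\square$$

Lemma 2 bounds the variation of a process that moves among a few slowly varying values. Its proof uses a discrete Tanaka inequality, in the spirit of the weight lemma for regular branching programs [20].

**Lemma 2.** *Let $a/q\in\mathcal F$ and $F'=(S-e(a/q))F$. For every integer $L\ge1$,*

$$\mathsf W(F)\le2n^2\big(\mathsf D(F)+\mathsf T(F)/L+L\,\mathsf D(F')+\mathsf T(F')\big).\tag{7}$$

*Moreover,*

$$\mathsf W(F)\le2n^2\big(\mathsf D(F)+H\,\mathsf D(F')\big).\tag{8}$$

*Proof.* Fix a run, a block $[b,b')$ of length at most $L$, a state $s$, and a residue $o$ modulo $q$. Define the deterministic sequence $Y_t=e(a(o-t)/q)F_t(s)$. Then $|Y_{t+1}-Y_t|=|F'_t(s)|$. Call $t$ a *visit* if $z_t=s$ and $t\equiv o\pmod q$. At every visit, $X_t=Y_t$.

By Jensen's inequality when $X_t\ne Y_t$, and directly when $X_t=Y_t$,

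$$\mathbb E\big[|X_{t+1}-Y_{t+1}|\,\big|\,\mathcal H_t\big]\ge|X_t-Y_t|-\Delta_t^F-|F'_t(s)|+\mathbf 1\{X_t=Y_t\}\,\mathbb E\big[|X_{t+1}-X_t|\,\big|\,\mathcal H_t\big].$$

Let $\tau$ be the first visit in the block, with $\tau=\infty$ if there is none. Sum this inequality from $\tau$ to $b'-1$, and use $|Y_{b'}|\le|X_\tau|+\sum_{\tau\le t<b'}|F'_t(s)|$. The expected sum of $|X_{t+1}-X_t|$ over the visits in the block is then at most

$$\mathbb E\,\mathbf 1\{\tau<\infty\}\Big[|X_{b'}|+|X_\tau|+\sum_{b\le t<b'}\Delta_t^F+2\sum_{i=0}^{L-1}\big|(S^iF')_\tau(z_\tau)\big|\Big].$$

By (5), this is at most $2\Gamma(F)+2\sum_{i<L}\Gamma(S^iF')$, where
$$\Gamma(G):=\mathbb E|G_{b'}(z_{b'})|+\mathbb E\sum_{b\le t<b'}\Delta^G_t.$$

There are at most $n^2$ pairs $(s,o)$, and every time is a visit for one of them. Taking the single block $[t_0,H)$ and $L=H$ gives (8), because $\Gamma\le\mathsf D$.

For (7), cut $[t_0,\infty)$ at the times of a uniformly random residue class modulo $L$. The sum of $\Gamma(G)$ over the blocks has average at most $\mathsf T(G)/L+\mathsf D(G)$. Apply this to $G=F$ and to each $G=S^iF'$. □

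*Proof of Proposition 1.* Normalize $\|V\|=1$. Set $V_t=1$ for $t<0$ and $V_t=0$ for $t>H$. Then $V_t(z_t)$ is a supermartingale in $[0,1]$ along every run, so $\mathsf D(V)\le2$. We bound $\mathsf W(V)$ by a Littlewood–Paley decomposition around $\mathcal F$.

*Step 1: Fourier multipliers.* For $\phi(\theta)=\sum_jh_je(j\theta)$, put $\|\phi\|_A=\sum_j|h_j|$ and $\phi F=\sum_jh_jS^jF$. For $\mathsf N\in\{\mathsf D,\mathsf T\}$, shift invariance gives $\mathsf N(\phi F)\le\|\phi\|_A\mathsf N(F)$.

Suppose that $\phi$ is Lipschitz and supported on an arc of length $l\le1$, with $|\phi|\le b$ and $|\phi'|\lesssim b/l$. By Cauchy–Schwarz and Parseval,

$$\|\phi\|_A\le\Big(\sum_j\frac1{1+j^2l^2}\Big)^{1/2}\Big(\sum_j(1+j^2l^2)|h_j|^2\Big)^{1/2}\lesssim b.\tag{9}$$

Consequently, if $\phi$ is supported within distance $l$ of $\omega$, then

$$\mathsf N\big((S-e(\omega))\phi V\big)\lesssim l\,\mathsf N(\phi V).\tag{10}$$

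For $l>1/8$ this is immediate. Otherwise, multiply $e(\theta)-e(\omega)$ by a trapezoidal function that equals 1 within distance $l$ of $\omega$ and vanishes beyond $2l$, and apply (9) to the product.

*Step 2: Partition of unity.* Let $\varrho(\theta)=\max\{\mathrm{dist}(\theta,\mathcal F),1/H\}$, and let $m=C_1n^4$ for a large absolute constant $C_1$. The measure $d\theta/\varrho(\theta)$ has total mass between 2 and $O(n^2\log H)$. Cut the circle into $O(n^6\log H)$ arcs whose masses lie in $[1/(2m),1/m]$. The piecewise linear hat functions at the cut points sum to 1.

Since $\varrho$ is 1-Lipschitz, it varies by a factor of at most 2 on two adjacent arcs. Hence the hat function $\phi$ at a cut point $\omega$ is supported within $2\varrho(\omega)/m$ of $\omega$ and has slope $O(m/\varrho(\omega))$. By (9), $F:=\phi V$ satisfies $\mathsf D(F)\lesssim1$, with a constant independent of $C_1$. It suffices to show that $\mathsf W(F)\lesssim n^6$ for each such $F$.

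*Step 3: One piece.* Let $a/q\in\mathcal F$ be nearest to $\omega$, at distance $\beta$, and put $F'=(S-e(a/q))F$.

If $\beta<1/H$, then $\phi$ is supported within $2/H$ of $a/q$. By (10), $\mathsf D(F')\lesssim1/H$, and (8) gives $\mathsf W(F)\lesssim n^2$.

If $\beta\ge1/H$, then $\phi$ vanishes near $0$, so $\phi=(e(\theta)-1)\phi_1$ with $\phi_1$ Lipschitz. Since $(S-1)V$ has finite support, $\mathsf T(F)<\infty$. Lemma 1 and (10) give

$$\mathsf T(F)\le\frac{2n^4}\beta\Big(\mathsf D(F)+O(\beta/m)\,\mathsf T(F)\Big).$$

For $C_1$ large, the last term can be absorbed into the left side, so $\mathsf T(F)\lesssim n^4/\beta$. The support of $\phi$ lies within $2\beta$ of $a/q$. Thus (10) gives $\mathsf D(F')\lesssim\beta$ and $\mathsf T(F')\lesssim n^4$. Now (7) with $L=\lceil1/\beta\rceil$ gives $\mathsf W(F)\lesssim n^6$. □

*Proof of Proposition 2.* For real $F$, put $w_t^F(z,a)=\sum_{z'}P(z'|z,a)|F_{t+1}(z')-F_t(z)|$. The rows of $Q_t-P$ sum to zero, so $|(Q_t-P)F_{t+1}|\le\eta w_t^F$.

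Let $\Phi^0=V$, and let $\Phi^{i+1}$ be the optimal value function under $P$ for the reward $w^{\Phi^i}$. Each $\Phi^i$ is excessive, so Proposition 1 gives $\|\Phi^i\|\le\kappa^i\|V\|$. Hence $U=\sum_{i\ge1}\eta^i\Phi^i$ satisfies $U_H=0$ and $\|U\|\le2\kappa\eta\|V\|$. At every state-action pair,

$$U_t-PU_{t+1}\ge\sum_{i\ge1}\eta^iw_t^{\Phi^{i-1}}\ge\eta w_t^V+\eta w_t^U.$$

It follows that $U_t-Q_tU_{t+1}\ge\eta w_t^V\ge|(Q_t-P)V_{t+1}|$.

Write $\tilde r_t$ for the reward. Then $(V+U)_t\ge\tilde r_t+Q_t(V+U)_{t+1}$ for every action, and $(V-U)_t\le\tilde r_t+Q_t(V-U)_{t+1}$ for every greedy action. Taking expectations under $Q$ and summing over $t$ proves both claims. □

### B. Robust tracking

*Proof of Theorem 1.* We take $c$ in (3) small enough that $\kappa\eta\le1/2$ and $\eta\le1/2$. Write $\langle f,x\rangle=\sum_t\langle f_t,x_t\rangle$.

*Step 1: The inner loop terminates.* Every reward of the form (2) has total at most $1+2\rho\le2$ along any trajectory. The error in Proposition 2 is therefore at most $\zeta$. Let $\pi$ be greedy for $y$, and let $x',d'$ be its marginals under any $\eta$-perturbation. Apply the lower bound of Proposition 2 to the reward defined by $y$, and the upper bound to the reward defined by $d'$:

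$$\langle f,x'\rangle+2\rho\langle y,d'\rangle_\mu\ge\mathcal V(y)-\zeta,\qquad\langle f,x'\rangle+2\rho\|d'\|_\mu^2\le\mathcal V(d')+\zeta.$$

Combining the two gives

$$\psi(d')\ge\psi(y)+\rho\|d'-y\|_\mu^2-2\zeta.$$

Each update in (c) thus raises $\psi$ by more than $2\zeta$. Since $-\rho\le\psi\le1+2\rho$, there are at most $1/\zeta$ updates for each $j$. This proves the bound on the running time.

*Step 2: $s_t$ bounds the worst error at time $t$.* Let $\pi$ be deterministic and Markov, and write $d=d^{\pi,P}$. Markov kernels contract total variation. So for any $\eta$-perturbation $Q$ and any $I=[b,b')$,

$$\mathrm{TV}(d_{b'}^{\pi,Q},d_{b'})\le\mathrm{TV}(d_b^{\pi,Q},d_b)+\tfrac n2\,\mathrm{err}(I).$$

Sum over the intervals $I_i(t)$. Since $a_t$ is a function of $z_t$,

$$\mathrm{TV}(x_t^{\pi,Q},x_t^{\pi,P})\le s_t(\pi).\tag{11}$$

*Step 3: The policy accepted in (d).* The second term of (2) contributes between $0$ and $2\rho$ to the value of any policy. Hence $\langle f,x^*-x^{\pi,P}\rangle\le2\rho=\varepsilon/2$.

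Fix $i<k$ and put $d'=d^{\pi,Q^i}$. Both $d$ and $d'$ pass the test in (c), so
$$\|d'-d\|_\mu\le4\sqrt{\zeta/\rho}=16\sqrt{\kappa\eta/\varepsilon}.$$
Let $I_i(t)=[b,b')$ be nonempty. The perturbation $Q^i$ is maximizing on this interval and carries $d'_b$ to $d'_{b'}$. By contraction in $\ell^1$,

$$\mathrm{err}(I_i(t))\le\|d'_b-d_b\|_1+\|d'_{b'}-d_{b'}\|_1.$$

For $t\sim\lambda$, the laws of $c_i(t)$ and $c_{i+1}(t)$ are each at most $(k+1)\mu$. By Cauchy–Schwarz, the $\lambda$-average of $\mathrm{err}(I_i(t))$ is at most $2\sqrt{n(k+1)}\,\|d'-d\|_\mu$. Summing over $i$,

$$\sum_t\lambda_ts_t(\pi)\le16nk\sqrt{n(k+1)\kappa\eta/\varepsilon}\le\varepsilon/4,$$

where the last step uses (3) with $c$ small.

*Step 4: The outer loop.* A *test* is a pair $(t,E)$, where $t<H$ and $E$ is a set of state-action pairs. Its gain in round $j$ is

$$G_j(t,E)=x_t^*(E)-x_t^{\pi_j,P}(E)+s_t(\pi_j)\in[-1,2].$$

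Give each test probability proportional to $\exp\big(\frac\varepsilon9\sum_{j'<j}G_{j'}(t,E)\big)$. Then $\lambda_t$ in (a) is the probability of time $t$, and $f_t(z,a)$ is the probability that the time is $t$ and $(z,a)\in E$. By Step 3, the expected gain in every round is at most $3\varepsilon/4$.

The exponential weights bound [21, Theorem 2.2] states that, with rate $\alpha$ and gains in an interval of length 3, the average regret over $K$ rounds is at most $\log(\#\text{tests})/(\alpha K)+9\alpha/8$. There are at most $H2^{n|\mathcal A|}$ tests and $\alpha=\varepsilon/9$, so this regret is at most $\varepsilon/4$. Hence $\frac1K\sum_jG_j(t,E)\le\varepsilon$ for every test. By (11), $x_t^*(E)-x_t^{\hat\pi,Q}(E)\le\varepsilon$ for all $t<H$, all $E$ and all $Q$. □

### C. Extension to all times

An *end component* [22] is a nonempty set of state-action pairs whose transition graph is strongly connected and whose successors all lie among its own states. Maximal end components have disjoint state sets. Call a pair *internal* if it belongs to one of them, and an *exit* otherwise.

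Each maximal end component has a period $h\le n$ and splits into $h$ cyclic classes. Since $h$ divides $B$, any $B$ consecutive internal steps return the state to its class.

**Lemma 3.** *Let Assumption 1 hold.*

1. *Under any policy, the expected number of exit steps is at most $np^{-n}$.*
2. *If $z,z'$ are in the same class, there is a randomized procedure of $B$ internal steps from $z$ that declares success with probability exactly $p^{3n^2}$ and ends at $z'$ whenever it does so.*

*Proof.* (1) Treat each maximal end component, and each remaining state, as one node. List the nodes successively, each time choosing a node all of whose exits have a successor in an already listed node.

This process lists every node. Otherwise, each unlisted node would have an exit whose successors are all unlisted. Choose one such exit for each unlisted node. A bottom strongly connected component of the resulting graph, together with the internal pairs of its nodes, would be an end component containing an exit. This is impossible.

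Each exit step therefore moves to an earlier node with conditional probability at least $p$. Internal steps preserve the node, and $n$ consecutive exit steps cannot all move to earlier nodes. So, given any history, the probability of at least $n$ further exit steps is at most $1-p^n$. Summing the geometric series proves the claim.

(2) Take $B-3n^2$ arbitrary internal steps. We claim that there is then an internal walk of length exactly $3n^2$ to $z'$. The smallest class has $m\le n/h$ states. It can be reached in fewer than $h$ steps, and $z'$ can be reached from one of its states in fewer than $h$ steps. The remaining length is a multiple of $h$ and is at least $hm^2$. The $h$-step graph on this class is primitive. By Wielandt's theorem [23], it has walks of every length at least $(m-1)^2+1$ between any two states, which proves the claim.

Try to follow this walk, using arbitrary internal actions after any deviation. The walk is realized with a known probability $w\ge p^{3n^2}$. If it is realized, declare success with probability $p^{3n^2}/w$. □

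*Proof of Proposition 3.* Let $\pi^*$ be the Markov policy with $\pi_t^*(a|z)\propto x_t^*(z,a)$. It has marginals $x^*$. By Lemma 3 and (4), there is a window $[t_1,t_1+M)\subset[H_0,H)$ in which $\pi^*$ takes an exit with probability at most $\varepsilon$.

*Step 1: Removing exits.* Let $\nu$ be the law of $z_{t_1}$ conditioned on lying in an end component. Let $\pi'$ follow $\pi^*$ from time $t_1$, with exits replaced by internal actions. Let $x'_u$, $0\le u<M$, be its marginals when started from $\nu$. Every exit-free path of the original process through the window has at least the same probability in the new process. Hence

$$\mathrm{TV}(x'_u,x^*_{t_1+u})\le\varepsilon.\tag{12}$$

For a class $C$, let $\nu_C=\nu(\cdot|C)$, chosen arbitrarily on $C$ if $\nu(C)=0$. Let $x^C_u$ be the marginals of $\pi'$ started from $\nu_C$. Then $x'_u=\sum_C\nu(C)x_u^C$.

*Step 2: One block.* For $z\in C$, define an $M$-step policy $\sigma_z$ starting at $z$. It draws $z'\sim\nu_C$, repeats the procedure of Lemma 3 until success, and then follows $\pi'$ from its beginning. The success time $\theta$, defined as if the attempts could continue indefinitely, is $B$ times a geometric variable with parameter $p^{3n^2}$. Its law does not depend on $z$ or $z'$, and $\mathbb E\theta\le\varepsilon M$.

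Under $P$, the marginal of $\sigma_z$ at step $u$ is therefore within $\mathbb P(\theta>u)$ of

$$\bar x_u^C:=\sum_j\mathbb P(\theta=j)\,x^C_{\max\{u-j,0\}}.$$

Apply Theorem 1 to $\sigma_z$ in the MDP restricted to internal pairs, and call the result $\hat\sigma_z$. Since $M\le H$, it tolerates $\eta(n,H,\varepsilon)$-perturbations. Also apply Theorem 1 to $x^*$ in the full MDP, and call the result $\hat\pi$.

*Step 3: The policy.* The policy $\bar\pi$ draws $\tau$ uniformly from $\{t_1,t_1+B,\dots,t_1+M-B\}$ and follows $\hat\pi$ before time $\tau$. If $z_\tau$ lies in no end component, it uses an arbitrary stationary policy from then on. Otherwise, at each time $\tau+iM$, $i\ge0$, it observes the state $z$ and runs $\hat\sigma_z$ for $M$ steps with fresh randomness. This requires finite memory. Property 1 holds because $\tau\ge H_0$.

*Step 4: Errors do not accumulate.* Fix $Q$ and $t$, and condition on $\tau$. If $t<\tau$, the marginal is within $\varepsilon$ of $x_t^*$. Otherwise, put $u=(t-\tau)\bmod M$.

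The kernels $Q_t$ have the same support as $P$, and the blocks use only internal pairs. So if $z_\tau$ lies in a class, every block starts in that same class. By Theorem 1 and (12), the law of this class is within $2\varepsilon$ of $(\nu(C))_C$, where lying in no class counts as one more outcome.

Given any starting state in $C$ for the current block, the marginal at time $t$ is within $\varepsilon+\mathbb P(\theta>u)$ of $\bar x_u^C$. By (12), $\sum_C\nu(C)\bar x_u^C$ is within $\varepsilon$ of the convex hull of the target marginals. The total distance to this hull is thus at most $4\varepsilon+\mathbb P(\theta>u)$.

Distinct values of $\tau$ give distinct values of $u$ in one residue class modulo $B$. The average of the last term over $\tau$ is therefore at most
$$\frac BM\sum_{i\ge0}\mathbb P(\theta>iB)=\frac{\mathbb E\theta}M\le\varepsilon.$$
Property 2 follows because the distance to a convex set is a convex function. □

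### D. Sample complexity

*Proof of Theorem 2.* By (4), $\log H\lesssim\ell$. Together with (3), this gives the bound on $N$.

By the multiplicative Chernoff bound, each nonzero entry of $P$ is estimated to relative error $\eta/4$, except with probability $2\exp(-Np\eta^2/48)$. Zero entries are estimated exactly. So with probability at least $1-\delta$, we have $|\hat P-P|\le(\eta/4)P$ entrywise. We work on this event. The algorithm then does not abort, and every $(\eta/4)$-perturbation $Q$ of $P$, including $P$ itself, is an $\eta$-perturbation of $\hat P$.

Suppose the algorithm returns $\bar\pi$, built from the solution $x^*$ of the linear program. Every point of the convex hull of the $x_t^*$ has expected cost at most $2\varepsilon'$. By Proposition 3,

$$\langle g,x_t^{\bar\pi,Q}\rangle\le2\varepsilon'+2\cdot5\varepsilon'=\varepsilon\qquad\forall t\ge0.$$

Now let $\pi$ be any feasible policy for Problem 1. Apply Theorem 1 to its marginals, with the true kernel $P$ as the nominal kernel and $\hat P$ as the perturbation. This gives marginals that are attainable under $\hat P$ and lie within $\varepsilon'$ of $x_t^{\pi,P}$ for all $t<H$. They are feasible for the linear program. Since $\gamma^{H_0}\le\varepsilon'$, their objective value is at least $J(\pi)-2\varepsilon'$.

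The algorithm therefore returns a policy. By property 1 of Proposition 3 and $r\ge0$, its value under $Q$ is at least $J(\pi)-3\varepsilon'$. Taking the supremum over $\pi$ completes the proof. □

*Proof of Proposition 4.* Take an initial good state with $g=0$ and an absorbing failed state with $g=1$. In instance $i\in\{1,2\}$, action $i$ causes failure with probability $p$, and the other action never does. Both instances are feasible.

Given any policy, consider the actions that it produces when every observed state is good. Some action $i$ occurs infinitely often with probability at least $1/2$. In instance $i$, the expected cost then converges to at least $1/2>\varepsilon$. So every policy is unacceptable in at least one instance.

The data set in which the good state never fails has probability $(1-p)^N$ in both instances. Hence $2\delta\ge(1-p)^N\ge e^{-2pN}$. □

## References

[1] J. Li, D. Fridovich-Keil, S. Sojoudi, and C. J. Tomlin. "Augmented Lagrangian method for instantaneously constrained reinforcement learning problems". *IEEE Conference on Decision and Control*. 2021.

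[2] E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

[3] S. Paternain, L. Chamon, M. Calvo-Fullana, and A. Ribeiro. "Constrained reinforcement learning has zero duality gap". *NeurIPS*. 2019.

[4] S. Vaswani, L. F. Yang, and C. Szepesvári. "Near-optimal sample complexity bounds for constrained MDPs". *NeurIPS*. 2022.

[5] Y. Wei, X. Li, and L. F. Yang. "Near-optimal sample complexity bounds for constrained average-reward MDPs". arXiv:2509.16586.

[6] M. Shi, Y. Liang, and N. Shroff. "A near-optimal algorithm for safe reinforcement learning under instantaneous hard constraints". arXiv:2302.04375.

[7] H. Wei, X. Liu, and L. Ying. "Safe reinforcement learning with instantaneous constraints: The role of aggressive exploration". arXiv:2312.14470.

[8] Q. Zuo, F. E. Stradi, L. Xue, and S. Vakili. "Instance-dependent regret for CMDPs with step-wise constraints". arXiv:2610.02520.

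[9] S. Akshay, K. Chatterjee, T. Meggendorfer, and Đ. Žikelić. "MDPs as distribution transformers: Affine invariant synthesis for safety objectives". arXiv:2305.16796.

[10] C. A. O'Cinneide. "Entrywise perturbation theory and error analysis for Markov chains". *Numerische Mathematik* 65 (1993).

[11] E. Solan. "Continuity of the value of competitive Markov decision processes". *Journal of Theoretical Probability* 16 (2003).

[12] K. Chatterjee. "Robustness of structurally equivalent concurrent parity games". arXiv:1107.2009.

[13] Z. Zhang, X. Ji, and S. S. Du. "Horizon-free reinforcement learning in polynomial time: The power of stationary policies". *COLT*. 2022.

[14] P. Ashok, J. Křetínský, and M. Weininger. "PAC statistical model checking for Markov decision processes and stochastic games". *CAV*. 2019.

[15] T. M. Cover. "Hypothesis testing with finite statistics". *Annals of Mathematical Statistics* 40 (1969).

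[16] H. Gimbert and Y. Oualhadj. "Probabilistic automata on finite words: Decidable and undecidable problems". *ICALP*. 2010.

[17] S. Straszewicz. "Über exponierte Punkte abgeschlossener Punktmengen". *Fundamenta Mathematicae* 24 (1935).

[18] L. J. Stockmeyer and A. R. Meyer. "Word problems requiring exponential time". *STOC*. 1973.

[19] N. Dmitriev and E. Dynkin. "On characteristic roots of stochastic matrices". *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10 (1946).

[20] M. Braverman, A. Rao, R. Raz, and A. Yehudayoff. "Pseudorandom generators for regular branching programs". *SIAM Journal on Computing* 43 (2014).

[21] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[22] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[23] H. Wielandt. "Unzerlegbare, nicht negative Matrizen". *Mathematische Zeitschrift* 52 (1950).
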